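\documentclass[11pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\def\qed{\hfill$\Box$}
\newcommand{\RL}{{\mathbb R}}
\newcommand{\calH}{{\cal H}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent{\em #1 }}

\title{Which Growth Rates Can a Blowup Have?\\
Isoperimetry, Sphere-Covering \& Error Exponents\\
in High-Dimensional Euclidean Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}
{\small
\begin{quote}
Let $C$ be a nonempty subset of Euclidean $n$-space, and let $D_C(s)$ be
the least squared radius at which the balls centered on $C$ cover as much
volume as one ball of radius $s$. The isoperimetric inequality and the
sphere-covering bound describe the two extreme behaviors of this function.
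We find all of its possible behaviors as $n\to\infty$: a function $D$ is a
limit of such profiles if and only if $0\leq D(s)\leq s^2$, the ratio
$D(s)/s^2$ is nondecreasing, and $D(s)-s^2$ is concave. The last condition
is an asymptotic isoperimetric inequality of second order, for which random
spherical codes are extremal. It comes from a general principle. For a fixed
number of uniformly bounded sets in high dimension, there is a section of
bounded dimension in which, up to small errors and small blowups, the volume
radius of each set is its extent in one common direction. We use these
results to show that all capacity-achieving codes for the Gaussian channel
have the same correct-decision exponent at each higher noise level, to
describe all error-exponent curves of codebooks for a memoryless Gaussian
source, and to characterize the upper tails of seminorms on the sphere at
the exponential scale.
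\end{quote}
}

\section{Introduction}

Let $\RL^n$ carry the normalized inner product
$\ip{x}{y}=\frac1n\sum_i x_iy_i$ and the associated norm $\|x\|$, so that
$\|x-y\|^2$ is the usual squared-error distortion. For $C\subset\RL^n$ write
$d(x,C)=\inf_{y\in C}\|x-y\|$, and let
$$[C]_r=\{x\;:\;d(x,C)\leq r\}$$
be the {\em $r$-blowup} of $C$. We measure a Borel set $A$ by its
{\em volume radius}
$$V(A)=\big(\vol(A)/\omega_n\big)^{1/n},$$
where $\omega_n$ is the volume of $\{\|x\|\leq1\}$. Recall that
$\omega_n^{1/n}\to\sqrt{2\pi e}$. All logarithms are natural, and balls and
spheres are centered at the origin unless we say otherwise.

Two classical inequalities govern the blowups of a nonempty set:
\begin{eqnarray}
V([C]_{r+t})&\geq& V([C]_r)+t,\qquad t\geq0,\label{eq:BM}\\
V([C]_{\lambda r})&\leq&\lambda\, V([C]_r),\qquad\quad \lambda\geq1.
\label{eq:kneser}
\end{eqnarray}
The first is the isoperimetric inequality, and it says that no set grows
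more slowly than a ball. The second follows from Kneser's inequality
\cite{kneser,stacho}. It is a form of the sphere-covering bound, and it says
that no set grows faster than a collection of widely separated points.
We record the whole growth of $C$ in its {\em profile},
$$D_C(s)=\inf\{r^2\;:\;r>0,\;V([C]_r)\geq s\},\qquad s>0.$$
By (\ref{eq:BM}) and (\ref{eq:kneser}),
\begin{equation}
0\leq D_C(s)\leq s^2,\qquad
\sqrt{D_C}\mbox{ is 1-Lipschitz},\qquad
D_C(s)/s^2\mbox{ is nondecreasing}.
\label{eq:classical}
\end{equation}
In particular, every sequence of profiles has a locally uniformly
convergent subsequence.

Both extremes are well understood at the exponential scale in product
spaces. The slowest growth is the subject of \cite{ABS,AZ,yu}. The fastest
growth was determined by Kontoyiannis \cite{K}, and its error exponent on
finite alphabets by Kontoyiannis and Sezer \cite{KS}, who obtained from one
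theorem results on hypothesis testing, data compression and measure
concentration. They point out how little the extremal sets of the two
problems resemble each other: balls in one case, random codes in the other.
This suggests asking what lies between the two. {\em Which functions can
describe the growth of a high-dimensional set, at all radii at once?}
We answer this question for Euclidean space, in the limit $n\to\infty$.

\head{Example: Spherical Codes.}

Fix $b,c>0$, and put $\rho=\sqrt{b^2+c^2}$ and $\alpha=\arcsin(b/\rho)$.
A random choice of centers shows that the sphere of radius $\rho$ can be
covered by $e^{o(n)}(\sin\alpha)^{-n}$ caps of angular radius $\alpha$
\cite{rogers,wyner}. We call the sets of centers of such coverings
{\em spherical $(c,b)$-codes}. Their profiles converge (see Lemma~3) to
\begin{equation}
D_{c,b}(s)=\left\{
\begin{array}{ll}
s^2\sin^2\alpha, & s\cos\alpha\leq\rho,\\[2pt]
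(s-c)^2+b^2, & s\cos\alpha\geq\rho.
\end{array}\right.
\label{eq:segment}
\end{equation}
This is the squared distance, in the plane, from the point $(s,0)$ to the
segment joining the origin to $(c,b)$. A horizontal segment gives the
profile of a ball, and an infinite ray gives that of widely separated
points. So the two kinds of extremal sets are the two ends of one family.
Our first theorem says that this family generates every limiting profile.

\section{Results}

\noindent{\em Theorem 1. }
For a function $D:(0,\infty)\to\RL$ the following are equivalent.
\begin{itemize}
\item[(i)] There are nonempty sets $C_n\subset\RL^n$ with
$D_{C_n}(s)\to D(s)$ for all $s>0$.
\item[(ii)] $0\leq D(s)\leq s^2$, the function $D(s)/s^2$ is nondecreasing,
and $D(s)-s^2$ is concave.
\item[(iii)] There is a nonempty set $\Gamma\subset\RL^2$, star-shaped about
the origin, such that $D(s)=\dist((s,0),\Gamma)^2$ for all $s>0$.
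\end{itemize}
Convergence along a subsequence of dimensions already implies (ii), and the
sets in (i) can be taken to be finite unions of spherical codes.

\medskip

A problem in $n$ dimensions has thus become a problem in the plane. The
second theorem gives the reason, which has nothing to do with blowups in
particular. Given a subspace $H\subset\RL^n$ and a unit vector $v\in H$, let
$$W(A)=\sup\{|\ip{x}{v}|\;:\;x\in A\cap H\},$$
with $W(A)=0$ when $A\cap H$ is empty.

\head{Theorem 2.}
For every $m\geq1$, $K>0$ and $\epsilon>0$ there is an $n_0$ with the
following property. If $n\geq n_0$ and $A_1,\ldots,A_m$ are Borel subsets of
the ball of radius $K$ in $\RL^n$, then there are a subspace $H$ of
dimension at most $m+1$ and a unit vector $v\in H$ such that, for every $i$,
$$V(A_i)\leq W([A_i]_\epsilon)+\epsilon
\qquad\mbox{and}\qquad
W(A_i)\leq V([A_i]_\epsilon)+\epsilon.$$

\head{Remarks.}

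{\em 1. The new inequality. }
The concavity in (ii) does not follow from (\ref{eq:classical}), and it can
fail in a fixed dimension. The set $\{-1,1\}\subset\RL$ has profile
$\max(s/2,s-1)^2$, which has a convex corner at $s=2$. By Theorem~1, no
sequence of sets of growing dimension has this limiting profile.

In terms of $g(r)=\lim_nV([C_n]_r)$, concavity says that
$rg''\geq g'-(g')^3$ wherever $g$ is finite and twice differentiable. Costa
and Cover \cite{CC} conjectured a bound in the other direction, namely that
$V([C]_r)$ is concave in $r$, and Fradelizi and Marsiglietti \cite{FM}
disproved it. Theorem~1 identifies the second-order constraint that does
hold in high dimension. By (iii), every limiting profile is a lower envelope
of profiles (\ref{eq:segment}) and their degenerate cases.

{\em 2. Sections. }
In Milman's form of Dvoretzky's theorem \cite{milman}, a Lipschitz function
on the sphere is close to its typical value throughout a suitable section.
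Theorem~2, applied to the level sets of the function, is a counterpart for
large deviations. One section displays the atypical values as well, and the
coordinate $\ip{x}{v}$ tells us how rare each of them is.

{\em 3. Proof. }
Both theorems rest on the Proposition in Section~3. It selects points
$x_i\in A_i$ so that many combinations $\sum_ia_ix_i$, with coefficients of
either sign, simultaneously avoid prescribed sets that are smaller than a
ball of radius $|\sum_ia_iV(A_i)|$. The closest earlier result is the
Gaussian comparison theorem of Aras and Courtade \cite{AC}, which builds on
the forward-reverse Brascamp--Lieb inequalities \cite{LCCV,CL}. Our Lemma~1
is a variant of it. Such inequalities control entropies, and so they do not
by themselves give a single choice of points that avoids all the sets. We
obtain that choice by coupling block by block, using outer functions to make
up for the uneven spread of entropy over the blocks.

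\head{Example 1: Hypothesis Testing.}

Let $C_n\subset\RL^n$ be finite. A point of $C_n$ is chosen uniformly and
observed in white Gaussian noise of variance $\tau$ per coordinate. Let
$P_c(C_n,\tau)$ be the largest probability with which a test can identify
it. Suppose the hypotheses can be told apart at noise level $\tau_0$.
How quickly can this ability be lost as the noise increases?

\medskip

{\em Corollary 1.} (Correct-Decision Exponents)
Suppose that $\frac1n\log|C_n|\to R\in(0,\infty)$ and
$P_c(C_n,\tau_0)=e^{-o(n)}$. Put $b^2=\tau_0(1-e^{-2R})$ and
$c=\sqrt{\tau_0}\,(e^R-e^{-R})$. Then for every $\tau>\tau_0$,
$$\limsup_{n\to\infty}-\frac1n\log P_c(C_n,\tau)\;\leq\;
\min_{s>0}\left[R+\frac{(s-c)^2+b^2}{2\tau}
-\frac12\log\frac{es^2}{\tau}\right].$$
If also $\|y\|^2\leq\tau_0(e^{2R}-1)$ for all $y\in C_n$, then the limit
exists and equality holds.

\medskip

The last condition says that $R$ is the capacity of the channel under the
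given power constraint on each codeword. So all capacity-achieving codes
have the same exponent at every higher noise level. Their typical outputs
are already known to look alike; see \cite{PV}. Corollary~1 concerns
exponentially rare events.

\head{Example 2: Lossy Data Compression.}

Let $P^n$ be the law of $n$ independent standard Gaussian variables, and fix
$R>0$. Call a nondecreasing function $E:(0,\infty)\to[0,\infty]$ an
{\em error-exponent curve at rate $R$} if there are nonempty codebooks with
$\limsup_n\frac1n\log|C_n|\leq R$ and
$$-\frac1n\log\Big[1-P^n([C_n]_r)\Big]\;\to\;E(r).$$
In this example, convergence of monotone functions means convergence at
every continuity point of the limit. The Gaussian form \cite{IK} of Marton's
theorem \cite{marton} gives the largest possible value of $E(r)$. We
describe all the curves. For $k\geq0$, call a finite nonempty set
$$\Gamma\subset\big\{(p,c,b)\in\RL^k\times[0,\infty)^2\;:\;
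c^2\leq(e^{2R}-1)b^2\big\}$$
a {\em model of rate $R$}, and define
\begin{eqnarray*}
I(u,s)&=&\tfrac12(|u|^2+s^2-1)-\log s,\qquad u\in\RL^k,\;s>0,\\
E_\Gamma(r)&=&\inf\{I(u,s)\;:\;\dist((u,s,0),\Gamma)>r\},
\end{eqnarray*}
where $|\cdot|$ and $\dist$ refer to the ordinary Euclidean norm.

\medskip

{\em Corollary 2.} (All Error-Exponent Curves)
The error-exponent curves at rate $R$ are exactly the nondecreasing limits
of sequences $E_{\Gamma_j}$, where the $\Gamma_j$ are models of rate $R$
(and $k$ may grow with $j$).

\medskip

A point $(p,c,b)$ stands for a spherical $(c,b)$-code centered at $p$. So
unions of translated spherical codes reproduce the error exponents of any
sequence of codebooks, at all distortion levels at once. Marton's exponent
corresponds to the bound $\dist((u,s,0),\Gamma)\geq se^{-R}$, which becomes
tight as $\Gamma$ fills the permitted region.

\head{Example 3: Measure Concentration on the Sphere.}

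Let $\sigma_n$ be the uniform probability measure on the unit sphere, and
let $f_n$ be a seminorm on $\RL^n$ with $f_n(x)\leq\|x\|$. Its upper tail is
described by
$$q_n(s)=\max\{t\;:\;\sigma_n(f_n\geq t)\geq s^n\},\qquad 0<s<1.$$
The mean and the maximum of $f_n$ determine its moments up to constant
factors \cite{LMS}. The next result says which exact shapes the tail can
take.

\medskip

{\em Corollary 3.} (Upper Tails of Seminorms)
A function $q$ on $(0,1)$ is a pointwise limit of such functions $q_n$ if
and only if it is nonincreasing and
$$q(s)=\nu\big(\sqrt{1-s^2},\,s\big)$$
for a seminorm $\nu$ on $\RL^2$ that is invariant under sign changes of the
coordinates and is bounded by the Euclidean norm.

\medskip

For Gaussian measure, Ehrhard's inequality \cite{ehrhard} shows that the
monotone rearrangement of a convex function is convex. Corollary~3 is an
asymptotic analog for upper tails on the sphere.

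\head{Extensions.}

{\em 1. Uniformity. }
By compactness, Theorem~1 holds uniformly over sets. Given $S$ and
$\epsilon$, once $n$ is large, the profile of every nonempty
$C\subset\RL^n$ is within $\epsilon$ on $(0,S]$ of a function satisfying
(ii). We do not estimate how large $n$ must be.

{\em 2. Finite alphabets. }
Our proofs use the linear structure of $\RL^n$. They do not apply to the
finite alphabets of \cite{KS}, and we leave open the description of all
growth profiles on the binary cube.

\section{Proofs}

We first prove the Proposition, then the converse and direct parts of
Theorem~1, then Theorem~2 and the corollaries. In the Proposition and in
Lemma~4, $n$ may range over any infinite set of dimensions.

For $i$ in a countable index set, let $A_{i,n}\subset\RL^n$ be Borel sets.
Assume that, for each $i$, they lie in balls whose radius is polynomial in
$n$, and that $V(A_{i,n})\to g_i\in(0,\infty)$. A {\em test} is a finitely
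supported real vector $a=(a_i)$ together with sets $E_n\subset\RL^n$ such
that, for some $\delta>0$,
\begin{equation}
\limsup_{n\to\infty}V([E_n]_\delta)<|a\cdot g|,
\qquad\mbox{where } a\cdot g=\sum_ia_ig_i.
\label{eq:test}
\end{equation}

\head{Proposition.}
Given countably many tests, there are points $x_{i,n}\in A_{i,n}$ (defined,
for each $i$, for all large $n$) such that every one of the tests satisfies
$$\sum_ia_ix_{i,n}\notin E_n,\qquad\mbox{eventually.}$$

The proof needs two lemmas. We write $h$ for differential entropy, with
$h=-\infty$ for a law with no density, and $\KL$ for relative entropy. The
first lemma is a variant of \cite[Thm.~1]{AC}. We prove it by the method of
\cite{lehec,CL}.

\head{Lemma 1.}
Let $\mu_1,\ldots,\mu_k$ be probability measures on $\RL^N$ with bounded
densities and bounded supports. Let $\Sigma$ be a positive semidefinite
$k\times k$ matrix with $\Sigma_{ii}=e^{2h(\mu_i)/N}$, and let
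$a_1,\ldots,a_m\in\RL^k$. Then there is a coupling $(X_1,\ldots,X_k)$ of the
$\mu_i$ such that $Z_j=\sum_ia_{ji}X_i$ satisfies
$$h(Z_j)\geq\frac N2\log(a_j^T\Sigma a_j)-1,\qquad 1\leq j\leq m.$$

\noindent{\em Proof. }
Let $\gamma_T$ be the $N(0,TI)$ law on $\RL^N$, and let $B$ be a standard
Brownian motion in some filtration. We use two facts from
\cite[Prop.~1, Thm.~4, Lemma~10]{lehec}. First, for any adapted process $u$,
the law $\mu$ of $B_T+\int_0^Tu_t\,dt$ satisfies
\begin{equation}
\KL(\mu\|\gamma_T)\leq\frac12E\int_0^T|u_t|^2dt.
\label{eq:drift}
\end{equation}
Second, given $\mu=\varphi\,\gamma_T$, there is an adapted $u$ (F\"ollmer's
drift) that produces $\mu$ with equality in (\ref{eq:drift}), provided that
the equation $dX_t=dB_t+\nabla\log(\varphi*\gamma_{T-t})(X_t)\,dt$ has
pathwise uniqueness. This holds for each $\mu_i$. Indeed, the Jacobian of
the drift is $(T-t)^{-2}{\rm Cov}-(T-t)^{-1}I$, where Cov is the covariance
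of a law carried by the support of $\mu_i$. So the drift is uniformly
Lipschitz in space on $[0,T']$ for every $T'<T$.

By rescaling the $X_i$ and the $a_{ji}$ we may assume that $h(\mu_i)=0$, so
that $\Sigma$ is a correlation matrix. We may also discard any $j$ with
$a_j^T\Sigma a_j=0$. Put $t_j=\frac N2\log(a_j^T\Sigma a_j)$.

Fix weights $\theta_j>0$ with sum one. Let $\Lambda$ maximize
$\sum_j\theta_j\log(a_j^T\Lambda a_j)$ over correlation matrices, and put
$$w_j=a_j^T\Lambda a_j>0,\qquad Q=\sum_j\theta_j\,a_ja_j^T/w_j.$$
By first-order optimality, the maximum of ${\rm tr}(Q\Lambda')$ over
correlation matrices $\Lambda'$ is ${\rm tr}(Q\Lambda)=1$. The identity is
strictly feasible, so semidefinite duality gives $\lambda_i\geq0$ with
$\sum_i\lambda_i=1$ and $Q\preceq{\rm diag}(\lambda_1,\ldots,\lambda_k)$.

Apply $\Lambda^{1/2}$ to $k$ independent standard Brownian motions in
$\RL^N$ to obtain $B^1,\ldots,B^k$. Each $B^i$, and each
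$w_j^{-1/2}\sum_ia_{ji}B^i$, is a standard Brownian motion in the joint
filtration. Let $X_i=B^i_T+\int_0^Tu^i_t\,dt$ have law $\mu_i$, with
equality in (\ref{eq:drift}). Then
$$\sum_j\theta_j\KL(w_j^{-1/2}Z_j\|\gamma_T)
\leq\frac12E\int_0^T\sum_j\frac{\theta_j}{w_j}
\Big|\sum_ia_{ji}u^i_t\Big|^2dt
\leq\sum_i\lambda_i\KL(\mu_i\|\gamma_T).$$
Since $\KL(X\|\gamma_T)=-h(X)+\frac N2\log(2\pi T)+E|X|^2/(2T)$, this gives
$$\sum_j\theta_jh(Z_j)\geq\frac N2\sum_j\theta_j\log w_j-O(1/T)
\geq\sum_j\theta_jt_j-O(1/T).$$

Let ${\cal K}$ be the set of $t'\in\RL^m$ for which some coupling has
$h(Z_j)\geq t_j'$ for all $j$. This set is nonempty, bounded above, and
closed under decreasing coordinates. It is convex, because entropy is
concave. If $(t_j)$ were outside its closure, a vector $\theta\geq0$ would
separate them strictly. As ${\cal K}$ is bounded above, we could take all
$\theta_j>0$, and this contradicts the last display for large $T$. So
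$(t_j)$ is in the closure, and $(t_j-1)\in{\cal K}$. \qed

\head{Lemma 2.}
Let $\pi_1,\ldots,\pi_L>0$ have sum one, let $\sigma_{il}>0$ for
$i\leq k$ and $l\leq L$, and put $G_i=\prod_l\sigma_{il}^{\pi_l}$. There are
positive semidefinite matrices $\Sigma_l$ with
$(\Sigma_l)_{ii}=\sigma_{il}^2$ such that
$$\frac12\sum_l\pi_l\log(a^T\Sigma_la)\geq\log|a\cdot G|
\qquad\mbox{for all }a\in\RL^k.$$

\noindent{\em Proof. }
Divide the unit circle into arcs $J_l$ of normalized length $\pi_l$. All
integrals below are with respect to normalized length. Let $\sigma_i$ equal
$\sigma_{il}$ on $J_l$, and consider the outer function
$$F_i(z)=\exp\int\frac{\zeta+z}{\zeta-z}\,\log\sigma_i(\zeta),\qquad|z|<1.$$
It is bounded and holomorphic, $F_i(0)=G_i$, and its boundary values have
modulus $\sigma_i$ almost everywhere \cite[Ch.~17]{rudin}. Set
$(\Sigma_l)_{ii'}=\pi_l^{-1}\int_{J_l}{\rm Re}(F_i\overline{F_{i'}})$. Then
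$a^T\Sigma_la$ is the average of $|a\cdot F|^2$ over $J_l$. By concavity of
the logarithm, and then Jensen's inequality for bounded holomorphic
functions,
$$\frac12\sum_l\pi_l\log(a^T\Sigma_la)\geq\int\log|a\cdot F|
\geq\log|a\cdot F(0)|.$$
\qed

\head{Proof of the Proposition.}
By a diagonal argument it is enough to treat finitely many indices
$1\leq i\leq k$ and finitely many tests, with a common $\delta$. Choose
$0<\eta\leq\min_ig_i$ with $(1+\sum_i|a_i|)\eta\leq\delta$ for every test.
Partition $\RL^n$ into cubic {\em cells} of side $\eta$. Each has diameter
$\eta$ in our norm.

Split the coordinates into $L=\lfloor\sqrt n\rfloor$ blocks of sizes
$n_l=O(\sqrt n)$. A cell is then a word of length $L$, whose $l$th letter is
a cube in $\RL^{n_l}$. All vectors that occur below have polynomially
bounded coordinates. So each letter has at most $J$ possible values, where
$\log J=O(\sqrt n\log n)$.

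\smallskip
{\em Step 1: Regular trees. }
Choose $\lceil\vol(A_{i,n})/\eta^n\rceil$ cells that meet $A_{i,n}$, and
regard their words as the leaves of a tree of depth $L$. We make the tree
regular by a standard pruning, as in \cite{bourgain}. For
$l=L,L-1,\ldots,1$, classify the nodes at depth $l-1$ by the largest power
of two not exceeding their number of children. Keep the class that carries
the most leaves, and reduce the number of children of each of its nodes to
that power of two, which we call $M_{il}$. Delete all other nodes at depth
$l-1$, and any ancestors left without descendants. At this stage all nodes
at depth $l$ carry equally many leaves, so the step divides the number of
leaves by at most $2(1+\log_2J)$. The total loss is a factor $e^{o(n)}$.
Therefore, with $\sigma_{il}=\eta M_{il}^{1/n_l}$ and $\pi_l=n_l/n$,
$$G_i=\prod_l\sigma_{il}^{\pi_l}\;\to\;\sqrt{2\pi e}\,g_i.$$
Let $\Sigma_1,\ldots,\Sigma_L$ be the matrices given by Lemma~2.

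\smallskip
{\em Step 2: The coupling. }
We generate $X_1,\ldots,X_k\in\RL^n$ one block at a time. After $l-1$ blocks,
each $X_i$ has reached a node of its tree. Let $\mu_i$ be the uniform law on
the union of the $M_{il}$ cubes that are the children of this node. Then
$h(\mu_i)=n_l\log\sigma_{il}$, whichever node it is. Draw the $l$th blocks
from the coupling that Lemma~1 gives for $\Sigma_l$ and the vectors of all
the tests. In the end, each $X_i$ lies in a cell that meets $A_{i,n}$.

\smallskip
{\em Step 3: No cell is likely. }
Fix a test and let $Z=\sum_ia_iX_i$. Let $(Y_1,\ldots,Y_L)$ be the word of
the cell containing $Z$. Let $p_l$ be the conditional distribution of $Y_l$
given the $\sigma$-field ${\cal F}_{l-1}$ generated by the first $l-1$
blocks of all the $X_i$, and put $\xi_l=-\log p_l(Y_l)$. A law on a cube of
side $\eta$ in $\RL^{n_l}$ has entropy at most $n_l\log\eta$, so Lemma~1
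gives
$$E[\xi_l\,|\,{\cal F}_{l-1}]\geq
\frac{n_l}2\log(a^T\Sigma_la)-1-n_l\log\eta.$$
By Lemma~2 these lower bounds add up to at least $n\beta-o(n)$, where
$$\beta=\log\big(\sqrt{2\pi e}\,|a\cdot g|/\eta\big).$$
Also $\xi_l\geq0$ and $\Pr\{\xi_l>\log J+t\}\leq e^{-t}$, so
$E\xi_l^2=O(n\log^2n)$. The martingale
$\sum_l(\xi_l-E[\xi_l|{\cal F}_{l-1}])$ therefore has variance
$O(n^{3/2}\log^2n)$. By Chebyshev's inequality, for each $\epsilon>0$,
$$\Pr\Big\{\sum_l\xi_l\geq n(\beta-\epsilon)\Big\}\to1.$$
For a fixed word $y$, successive conditioning shows that
$\prod_l[{\bf 1}\{Y_l=y_l\}/p_l(y_l)]$ has mean at most one, where $0/0=0$.
Hence
$$\Pr\Big\{Y=y,\;\sum_l\xi_l\geq n(\beta-\epsilon)\Big\}
\leq e^{-n(\beta-\epsilon)}.$$
By (\ref{eq:test}), for small $\epsilon$ and large $n$ at most
$e^{n(\beta-2\epsilon)}$ cells are contained in $[E_n]_\delta$. So, with
probability tending to one, the cell of $Z$ is not one of them.

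Take an outcome for which this holds for all the tests, and choose
$x_{i,n}\in A_{i,n}$ in the cell of $X_i$. If $\sum_ia_ix_{i,n}$ were in
$E_n$, the whole cell of $Z$ would lie within distance
$(1+\sum_i|a_i|)\eta\leq\delta$ of $E_n$, which it does not. \qed

\head{Proof of Theorem 1, converse part.}
Suppose that $D_{C_n}\to D$ along a subsequence. We may take the $C_n$ to be
closed. By (\ref{eq:classical}), $D$ is continuous and satisfies the first
two conditions in (ii). It remains to prove concavity, and we may assume
that $D\not\equiv0$. Then there are $r_1,s_1>0$ with $V([C_n]_{r_1})<s_1$
eventually, and by (\ref{eq:kneser}) all blowups have finite volume.

We first reduce to polynomially bounded sets. Tile $\RL^n$ by cubes of side
$n^3$, with a uniformly random shift, and delete the points of $C_n$ that
have a coordinate within $n$ of a wall. A given point is deleted with
probability at most $2/n$. So each blowup loses, on average, at most a
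fraction $2/n$ of its volume. By Markov's inequality, some shift keeps at
least half of the volume of $[C_n]_r$ for each of the first
$\lfloor n/5\rfloor$ terms $r$ of a fixed enumeration of the positive
rationals. For $r\leq\sqrt n$, the $r$-blowup of each remaining piece stays
inside its own cube. In particular, at most $(s_1/r_1)^n$ cubes are
occupied. Translate these cubes to distinct positions in a box with
$\lceil s_1/r_1\rceil$ cubes on each side and a corner at the origin. The
new sets lie in balls of radius $O(n^3)$. For each rational $r$, the value
of $V([C_n]_r)$ has changed by a factor tending to one. Thus the limiting
profile is still $D$.

Now fix $s_0>0$ and put $r_n=\sqrt{D_{C_n}(s_0)}+1/n$. Let $A_{0,n}$ be the
unit ball, and let $A_{1,n}$ be a subset of $[C_n]_{r_n}$ of volume radius
$s_0$, so that $g=(1,s_0)$. For rational $s,r>0$ with $r^2<D(s)$, the vector
$a=(s-s_0,1)$ and the sets $E_n=[C_n]_r$ form a test. To see this, choose
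$s'<s$ and $\delta>0$ with $(r+\delta)^2<D(s')$. Then
$V([E_n]_\delta)<s'<s=a\cdot g$ eventually.

The Proposition gives $v_n\in A_{0,n}$ and $x_n\in A_{1,n}$ such that
$$\liminf_{n\to\infty}\,d\big(x_n+(s-s_0)v_n,\,C_n\big)^2\geq D(s)$$
for all rational $s>0$. Choose $y_n\in C_n$ with
$\|x_n-y_n\|\leq r_n+1/n$, and pass to a subsequence along which
$\ip{x_n-y_n}{v_n}$ has a limit $\kappa$. Expanding
$\|x_n-y_n+(s-s_0)v_n\|^2$ gives
\begin{equation}
D(s)\leq D(s_0)+2\kappa(s-s_0)+(s-s_0)^2,
\label{eq:support}
\end{equation}
first for rational $s$ and then for all $s>0$. So $D(s)-s^2$ has a
supporting line from above at every point, and it is concave. This proves
(ii).

Next we show that (ii) implies (iii). The function $D(s)-s^2$ is concave and
nonpositive, and it tends to zero at the origin, so it is nonincreasing. Its
supporting line at $s_0$ therefore has the form $\ell-2cs$ with $c\geq0$.
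Letting $s\to c$ and using $D\geq0$ shows that $\ell-c^2=b^2$ for some
$b\geq0$. Thus $D(s)\leq(s-c)^2+b^2$, with equality at $s_0$. For
$0<\lambda\leq1$ it follows that
\begin{equation}
D(s)\leq\lambda^2D(s/\lambda)\leq(s-\lambda c)^2+(\lambda b)^2.
\label{eq:star}
\end{equation}
Take $\Gamma$ to be the union, over all $s_0$, of the segments from the
origin to $(c,b)$. \qed

\medskip

For the direct part we compute the profile of a spherical code.

\head{Lemma 3.}
Let $b,c,\rho,\alpha$ be as in the introduction. If the nonempty sets $C_n$
lie in the ball of radius $\rho$ and
$|C_n|\leq e^{o(n)}(\sin\alpha)^{-n}$, then
$\liminf_nD_{C_n}\geq D_{c,b}$. For spherical $(c,b)$-codes,
$D_{C_n}\to D_{c,b}$.

\medskip\noindent{\em Proof. }
Fix $s$. Write each $y\in C_n$ as $\|y\|e$ with $\|e\|=1$, and for
$x\in\RL^n$ put $t=\ip{x}{e}$ and $w=\|x-te\|$. Let $U_n$ be the union of
the ball of radius $s$ and the cylinders
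$\{|t|\leq\rho+s,\;w\leq s\sin\alpha\}$, one for each $y$. A cylinder has
volume radius $s\sin\alpha+o(1)$, so $V(U_n)\to s$.

Let $x\notin U_n$ and $y\in C_n$. We claim that $\|x-y\|^2\geq D_{c,b}(s)$.
This is clear if $|t|>\rho+s$. Otherwise $w>s\sin\alpha$, which settles the
case $s\cos\alpha\leq\rho$. Suppose that $s\cos\alpha>\rho$. If
$t\geq s\cos\alpha$, then
$$\|x-y\|^2\geq(s\cos\alpha-\rho)^2+s^2\sin^2\alpha=(s-c)^2+b^2.$$
If $t<s\cos\alpha$, then $\|x\|>s$ gives
$$\|x-y\|^2\geq s^2-2\|y\|s\cos\alpha+\|y\|^2
\geq s^2-2\rho s\cos\alpha+\rho^2=(s-c)^2+b^2.$$
This proves the claim. Hence $\liminf_nD_{C_n}(s')\geq D_{c,b}(s)$ whenever
$s'>s$, and the first assertion follows on letting $s\uparrow s'$.

For a spherical code, each point of the shell $s-1/n\leq\|x\|\leq s$ is
within distance $\sqrt{(s-c)^2+b^2}+1/n$ of $C_n$, and the volume radius of
this shell tends to $s$. By (\ref{eq:classical}),
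$\limsup_nD_{C_n}(s)\leq(s-c)^2+b^2$. The argument in (\ref{eq:star})
improves this to $D_{c,b}(s)$. \qed

\head{Proof of Theorem 1, direct part.}
Assume (iii). By reflection we may take $\Gamma$ in the upper half-plane.
We may delete its points with negative first coordinate, since the origin is
closer to $(s,0)$. Approximating bounded parts of $\Gamma$ by finitely many
segments, we see that $D$ is a locally uniform limit of finite minima of
functions $D_{c,b}$ with $b,c>0$. The volume radius of a union of $j$ sets
is within a factor $j^{1/n}$ of the largest of their volume radii. So, by
Lemma~3, each such minimum is the limiting profile of a finite union of
spherical codes. The convergence is locally uniform by
(\ref{eq:classical}), and a diagonal choice gives (i). \qed

\medskip

We deduce Theorem~2 from a sequential version, which is also the convenient
form for the corollaries.

\head{Lemma 4.}
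Let $A_{i,n}$, $i=1,2,\ldots$, be finitely or countably many sequences of
Borel sets, each bounded uniformly in $n$. Along a subsequence, the limits
$g_i=\lim_nV(A_{i,n})$ exist, and there are an inner product space $\calH$
of at most countable dimension, a unit vector $v\in\calH$, and linear maps
$T_n:\calH\to\RL^n$ with $\|T_nz\|\to\|z\|$ for all $z$, such that:
\begin{itemize}
\item[(a)] If $g_i>0$, then some $z\in\calH$ has $\ip{z}{v}=g_i$ and
$d(T_nz,A_{i,n})\to0$.
\item[(b)] If $\liminf_nd(T_nz,A_{i,n})<\delta$, then
$\liminf_nV([A_{i,n}]_\delta)\geq|\ip{z}{v}|$.
\end{itemize}
If there are $m$ sequences, then $\dim\calH\leq m+1$.

\medskip\noindent{\em Proof. }
Let $A_{0,n}$ be the unit ball. Pass to a subsequence along which
$V(A_{i,n})$ and $V([A_{i,n}]_\delta)$ converge for all $i$ and all rational
$\delta>0$. Apply the Proposition to the indices with $g_i>0$. Use all the
tests in which $a$ is rational and $E_n$ is either a ball of rational radius
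or a set $[A_{j,n}]_\eta$ with $\eta$ rational (and $j$ arbitrary). Write
$T_na=\sum_ia_ix_{i,n}$, and pass to a further subsequence along which all
the inner products $\ip{x_{i,n}}{x_{j,n}}$ converge. Their limits define a
positive semidefinite form $\ip{a}{a'}$ on finitely supported vectors.

The tests with balls show that $\|a\|\geq|a\cdot g|$ for rational $a$, and
hence for all $a$. Let $v$ be the coordinate vector with index $0$. Then
$\|v\|\leq1=v\cdot g$. So the nonnegative quadratic form
$\|a\|^2-(a\cdot g)^2$ vanishes at $v$, and therefore
$$\|v\|=1\qquad\mbox{and}\qquad\ip{a}{v}=a\cdot g\quad\mbox{for all }a.$$
Let $\calH$ be the span of a set of coordinate vectors that contains $v$ and
forms a basis modulo the null vectors of $\ip{\cdot}{\cdot}$. The $i$th
coordinate vector differs from some $z\in\calH$ by a null vector, so
$\|T_nz-x_{i,n}\|\to0$. This gives (a).

If (b) fails, there are rationals $\eta<\delta'<\delta$ with
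$$\liminf_nd(T_nz,A_{i,n})<\eta
\qquad\mbox{and}\qquad
\lim_nV([A_{i,n}]_{\delta'})<|z\cdot g|.$$
Both inequalities persist for a nearby rational $z'$. The second says that
$z'$ and $[A_{i,n}]_\eta$ form one of our tests. The first says that
$T_nz'\in[A_{i,n}]_\eta$ infinitely often, a contradiction. \qed

\head{Proof of Theorem 2.}
Suppose that, for some $m,K,\epsilon$, there are counterexamples $A_{i,n}$
in infinitely many dimensions. Apply Lemma~4, and take $H=T_n\calH$ with
unit vector $v_n=T_nv/\|T_nv\|$. The first inequality holds eventually, by
(a) if $g_i>0$ and trivially if $g_i=0$. So for some $i$ the second fails
infinitely often. For those $n$ there are points $T_nz_n\in A_{i,n}$ with
$|\ip{T_nz_n}{v_n}|>V([A_{i,n}]_\epsilon)+\epsilon$. Since $\calH$ is
finite-dimensional, the $z_n$ are bounded, and any limit point of them
contradicts (b). \qed

\head{Proof of Corollary 1.}
The optimal test chooses the nearest point of $C_n$. Integrating over the
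level sets of $d(x,C_n)$,
$$P_c(C_n,\tau)
=\frac{(2\pi\tau)^{-n/2}}{|C_n|}\int e^{-nd(x,C_n)^2/2\tau}dx
=\frac{\omega_n(2\pi\tau)^{-n/2}}{|C_n|}
\int_0^\infty ns^{n-1}e^{-nD_{C_n}(s)/2\tau}ds.$$
The union bound gives $D_{C_n}(s)\geq|C_n|^{-2/n}s^2$, which controls the
tail of this integral. So, along any subsequence with $D_{C_n}\to D$,
Laplace's method yields
\begin{equation}
-\frac1n\log P_c(C_n,\tau)\to
\min_{s>0}\left[R+\frac{D(s)}{2\tau}-\frac12\log\frac{es^2}\tau\right].
\label{eq:laplace}
\end{equation}
At $\tau=\tau_0$ the minimum is zero by assumption. Since
$D(s)\geq e^{-2R}s^2$, the bracket is then at least $\frac12(w-1-\log w)$,
where $w=e^{-2R}s^2/\tau_0$. Hence $D(s_0)=\tau_0$ at
$s_0=e^R\sqrt{\tau_0}$. The parabola in (\ref{eq:support}) lies above
$e^{-2R}s^2$ and touches it at $s_0$, so $\kappa=e^{-2R}s_0$. With this value
the parabola is $(s-c)^2+b^2$, and the upper bound follows from
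(\ref{eq:laplace}).

For the last assertion, note that $b^2+c^2=\tau_0(e^{2R}-1)$ and
$\sin\alpha=e^{-R}$, so Lemma~3 gives $D\geq D_{c,b}$. For $\tau>\tau_0$, the
bracket in (\ref{eq:laplace}) with $D_{c,b}$ in place of $D$ is decreasing
on $(0,s_0]$. On $[s_0,\infty)$ we have $D_{c,b}(s)=(s-c)^2+b^2$. This gives
the matching lower bound. \qed

\medskip

For the other two corollaries, let $f_n:\RL^n\to\RL$ be 1-Lipschitz with
$f_n(0)$ bounded. Include in Lemma~4 the sets
$\{x:(\|x\|,f_n(x))\in S\}$, for all bounded open rectangles $S$ with
rational corners, and call their limiting volume radii $g_S$. Along a
further subsequence, $f_n(T_nz)$ converges to a limit $f(z)$ for every
$z\in\calH$. From (a), and from (b) with $S$ and $\delta$ shrinking slowly,
we obtain:
\begin{itemize}
\item[(A)] If $g_S>0$, then some $z$ has $\ip{z}{v}=g_S$ and
$(\|z\|,f(z))\in\overline S$.
\item[(B)] For every $z$ there are Borel sets $U_n$ with
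$\liminf_nV(U_n)\geq|\ip{z}{v}|$, on which $\|x\|\to\|z\|$ and
$f_n(x)\to f(z)$ uniformly.
\end{itemize}

\head{Proof of Corollary 2.}
Let $E$ be the error-exponent curve of $\{C_n\}$, and let
$f_n=d(\cdot,C_n)$. If $f_n(0)$ is unbounded then $E\equiv0$, which is the
limit of $E_\Gamma$ for $\Gamma=\{(0,0,b)\}$ as $b\to\infty$. Otherwise (A)
and (B) apply. Write $z=u+sv$ with $u\perp v$. The functions
$$\psi_n(x)=\|x\|^2-f_n(x)^2=\max_{y\in C_n}\big(2\ip{x}{y}-\|y\|^2\big)$$
are convex, and so is $\psi(z)=\|z\|^2-f(z)^2$. Models require $c\geq0$, and
to arrange this we replace $\psi$ by a function that is nondecreasing in
$s$. Put
$$\tilde\psi(u+sv)=\inf_{s'\geq s}\psi(u+s'v),\qquad
\Delta(z)=\|z\|^2-\tilde\psi(z)\geq f(z)^2.$$

\smallskip
{\em Step 1. } We claim that, if $s>0$ and $\Delta'<\Delta(z)$, there are
sets $U_n$ with $\liminf_nV(U_n)\geq s$ on which $\|x\|\to\|z\|$ uniformly
and, eventually, $f_n^2>\Delta'$.

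Choose $s'\geq s$ and $\theta$ with $\psi(u+s'v)<\theta<\|z\|^2-\Delta'$,
and put $t=\|u\|$. By (B), the closed convex set
$K_n=\{\psi_n\leq\theta\}$ eventually contains a set $U_n'$ with
$\liminf_nV(U_n')\geq s'$, on which $\|x\|^2=t^2+s'^2+o(1)$. Let
$p_n=\|p_n\|e_n$, with $\|e_n\|=1$, be the point of $K_n$ nearest the
origin. Cut $U_n'$ into $O(n)$ slabs of width $1/n$ orthogonal to $e_n$, and
keep only the one of largest volume. Then $\ip{x}{e_n}=t_n+o(1)$ on $U_n'$
for some $t_n$. So $U_n'$ lies in a ball about $t_ne_n$ of squared radius
$t^2+s'^2-t_n^2+o(1)$, which forces $|t_n|\leq t+o(1)$. Since
$\ip{x}{p_n}\geq\|p_n\|^2$ on $K_n$, we also have $\|p_n\|\leq t+o(1)$.

For $0\leq\lambda\leq1$, the set $(1-\lambda)p_n+\lambda U_n'$ lies in $K_n$
and has volume radius $\lambda V(U_n')$. On this set, $\|x\|^2$ is within
$o(1)$ of
$$(1-\lambda)^2\|p_n\|^2+2\lambda(1-\lambda)\|p_n\|t_n
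+\lambda^2(t^2+s'^2).$$
This expression is at most $t^2+s^2+o(1)$ at $\lambda=s/s'$, and at least
$t^2+s^2$ at $\lambda=1$. So it equals $\|z\|^2+o(1)$ for some
$\lambda_n\in[s/s',1]$. On the corresponding set $U_n$ we have
$f_n^2\geq\|z\|^2-\theta-o(1)$, which proves the claim.

In particular, $\Delta(z)\leq(\|z\|+\sup_nf_n(0))^2$ when $s>0$. It follows
that $\tilde\psi$ is finite everywhere. It is also convex, nondecreasing in
$s$, and at most $\|z\|^2$.

\smallskip
{\em Step 2. } Let $E^*(r)=\inf\{I(u,s):s>0,\;\Delta(u+sv)>r^2\}$, with the
norm of $\calH$ in the definition of $I$. A set of volume radius $s+o(1)$ on
which $\|x\|^2=\|u\|^2+s^2+o(1)$ has probability $e^{-nI(u,s)+o(n)}$. So
Step~1 gives $E(r)\leq E^*(r)$ at continuity points $r$ of $E$.

In the other direction, fix $r'<r$, $K>1$ and $\epsilon<r-r'$. Cover the
possible values of $(\|x\|,f_n(x))$ on $\{\|x\|\leq K,\,f_n>r\}$ by finitely
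many rational rectangles of diameter less than $\epsilon$, each meeting the
half-plane where the second coordinate is at least $r$. A rectangle with
$g_S=0$ contributes a superexponentially small probability. By (A), any
other rectangle contributes at most $e^{-n[E^*(r')-O(K\epsilon)]+o(n)}$.
Letting $\epsilon\to0$ and then $K\to\infty$, we get
\begin{equation}
E^*(r')\leq E(r)\leq E^*(r)
\qquad\mbox{for all continuity points $r$ and all }r'<r.
\label{eq:sandwich}
\end{equation}

\smallskip
{\em Step 3. } Write $\calH$ as an increasing union of finite-dimensional
subspaces $\calH_j$ containing $v$. Consider any affine minorant
$2\ip{p}{u}+2cs-\ell$ of $\tilde\psi$ on $\calH_j$, with $p\perp v$.
Monotonicity in $s$ gives $c\geq0$. Evaluating at $p+cv$ shows that
$\ell-\|p\|^2-c^2=b^2$ for some $b\geq0$. The minorant property then reads
$$\Delta(u+sv)\leq\|u-p\|^2+(s-c)^2+b^2.$$
Apply (B) at $p+sv$ and use $V([C_n]_r)\leq|C_n|^{1/n}r$. This gives
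$s^2\leq e^{2R}[(s-c)^2+b^2]$ for all real $s$, which is equivalent to
$c^2\leq(e^{2R}-1)b^2$.

A finite convex function on $\calH_j$ is approximated, uniformly on compact
sets, by maxima of finitely many affine minorants. So there is a model
$\Gamma_j$ of rate $R$ such that $\dist((u,s,0),\Gamma_j)^2\geq\Delta$ on
$\calH_j$, with difference at most $1/j$ on the ball of radius $j$. Since
$I\to\infty$ as $\|z\|\to\infty$, for $r'<r$ we obtain
$$E^*(r')\leq\liminf_jE_{\Gamma_j}(r)\leq\limsup_jE_{\Gamma_j}(r)
\leq E^*(r).$$
Together with (\ref{eq:sandwich}), this shows that $E_{\Gamma_j}\to E$.

\smallskip
{\em Step 4. } Conversely, let $\Gamma$ be a model of rate $R$, and embed
$\RL^k$ isometrically in $\RL^n$. For each $(p,c,b)\in\Gamma$, take a
spherical $(c,b)$-code in the orthogonal complement and translate it by $p$.
When $c=0$, use two opposite points of norm $b$ instead, and put
$\alpha=\pi/2$. The union $C_n$ has rate at most $R$.

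Write $x=u+x'$ with $u\in\RL^k$ and $x'\perp\RL^k$, and let $s=\|x'\|$.
Under $P^n$, the pair $(u,s)$ satisfies the large deviation principle with
rate function $I$, and it is independent of the direction of $x'$. For each
of the codes other than a single point, the angle from $x'$ to the nearest
codeword is always at most $\alpha$. It tends to $\alpha$ in probability, by
the union bound, since a cap of angular radius $\alpha'<\pi/2$ has measure
$e^{o(n)}(\sin\alpha')^n$. So $d(x,C_n)\leq\dist((u,s,0),\Gamma)$ always.
For a set of directions of probability tending to one, the difference tends
to zero locally uniformly in $(u,s)$. Thus $\{C_n\}$ has error-exponent
curve $E_\Gamma$. A diagonal choice over a countable dense set of radii
realizes any limit of such curves. \qed

\head{Proof of Corollary 3.}
Suppose that $q_n\to q$. Clearly $q$ is nonincreasing. Fix $s_0\in(0,1)$.
The set
$$\{x\;:\;1-1/n\leq\|x\|\leq1,\;f_n(x)\geq q_n(s_0)\|x\|\}$$
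has a subset whose volume radius tends to $s_0$. Add this sequence of
subsets to those used for (A) and (B). The limit $f$ is a seminorm on
$\calH$ with $f(z)\leq\|z\|$. By (a), there is a unit vector $u\perp v$ with
$f(\sqrt{1-s_0^2}\,u+s_0v)\geq q(s_0)$.

Let $z$ be a unit vector with $|\ip{z}{v}|>s$. Projecting the sets in (B)
radially to the sphere shows that, for each $\epsilon>0$,
$\sigma_n(f_n\geq f(z)-\epsilon)\geq s^n$ eventually. So $f(z)\leq q(s)$. By
continuity this also holds when $|\ip{z}{v}|=s$. Therefore the seminorm
$$\nu_{s_0}(t,s)=\max\{f(tu+sv),\,f(-tu+sv)\}$$
satisfies $\nu_{s_0}(\sqrt{1-s^2},s)\leq q(s)$ for all $s\in(0,1)$, with
equality at $s_0$. The seminorm $\nu=\sup_{s_0}\nu_{s_0}$ has all the
required properties.

Conversely, given $q$ and $\nu$, fix a unit vector $e\in\RL^n$ and set
$$f_n(x)=\nu\big(\ip{x}{e},\,w(x)\big),\qquad
w(x)=\|x-\ip{x}{e}e\|.$$
This is a seminorm, since $\nu$ is nondecreasing in the absolute value of
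each coordinate, and it is bounded by $\|x\|$. On the sphere, $f_n=q(w)$
almost everywhere, and $\sigma_n(w\leq s)^{1/n}\to s$. As $q$ is continuous
and nonincreasing, $q_n\to q$. \qed

\end{document}
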